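# THE SHIFTED AND THE NONSHIFTED PENALTY METHOD FOR CONVEX PROBLEMS IN A HILBERT SPACE: AN EXACT COMPARISON

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A quadratic penalty can be used in two ways. In the nonshifted method one minimizes once, with a large coefficient. In the shifted method of Hestenes and Powell one minimizes several times, moving the right-hand side of the constraint between the minimizations. Wierzbicki and Kurcyusz [11] formulated both methods for operator constraints by means of the projection on a cone. They observed that both give the same kind of output: an exact solution of a problem with a perturbed right-hand side, together with its Lagrange multiplier. Their convergence theorems treat the two methods separately.

We ask how the two outputs are related *on the same convex problem*, when the single coefficient is the sum of the coefficients used with shifting. For a quadratic functional with linear equality constraints, the spectral theorem shows that shifting never leaves a larger violation of the constraint. In general it can.

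The shifted method is the proximal method applied to the dual problem [9], so the question is one of comparing many proximal steps with a single long one. For the gradient flow $S(t)$ of a convex functional and its resolvent $J_t$, the classical estimates are

$$(1+1/\sqrt2)^{-1}\|x-J_tx\|\le\|x-S(t)x\|\le3\|x-J_tx\|;$$

see [2], [3]. Wu, Bartlett, Telgarsky and Yu [12] recently placed the iterate of gradient descent in a ball determined by the regularized minimizer. This bounds the ratio of the two displacements by $2\pm\sqrt2$ and their angle by $\pi/4$. Güler's inequality [6], used for the shifted method in [5], and the bounds of [10] are the other relevant results.

Here we determine all the relations between the two outputs that hold for every convex problem and every choice of coefficients. There are four inequalities, one of which appears to be new. When $\dim H\ge3$ they describe exactly the closure of the set of possible outputs. In particular, if $\eta_n$ and $\bar\eta$ are the shifted and nonshifted multipliers, then $\eta_n$ ranges over the solid *cardioid*

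$$\|\eta_n-\bar\eta\|\le\|\bar\eta\|(1+\cos\alpha),\qquad \alpha=\angle(\eta_n-\bar\eta,\ \bar\eta).$$

The optimal bounds for $\|\eta_n\|/\|\bar\eta\|$ are $\sqrt{2/3}$ and $3$. The ratio of the violations can be arbitrarily close to $\sqrt2$, and we find the exact asymptotic rate at which its largest value approaches $\sqrt2$. No constraint qualification is assumed, and the original problem need not have a multiplier.

## 2. Projection on a cone and the two methods

Let $H$ be a real Hilbert space, $D\subset H$ a closed convex cone, and $D^*$ its dual cone. Write $z^{D^*}$ for the projection of $z$ on $D^*$. We use two facts from [11, §2]. First, $z=z^{D^*}+z^{-D}$ with orthogonal terms. Second, the functional

$$\tfrac12\|z^{D^*}\|^2=\tfrac12\operatorname{dist}(z,-D)^2$$

is convex and has Fréchet gradient $z^{D^*}$. It is also nondecreasing for the order defined by $D$.

Let $E$ be a Banach space, $Q\colon E\to\mathbb R\cup\{+\infty\}$ proper and convex, and $P\colon E\to H$ a $D$-convex operator. By a *convex problem* we mean

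$$(2.1)\qquad \textit{minimize } Q(y)\quad\textit{subject to } p-P(y)\in D.$$

Put

$$\Phi(y,\varrho,v)=Q(y)+\tfrac12\varrho\|(P(y)-v)^{D^*}\|^2,\qquad K(y)=\tfrac12\|(P(y)-p)^{D^*}\|^2.$$

We assume throughout that the minima of $\Phi$ used below are attained. The dual functional is

$$d(\eta)=\inf_y\{Q(y)+\langle\eta,P(y)-p\rangle\}\quad(\eta\in D^*),$$

with $d=-\infty$ outside $D^*$. The next statement is the convex case of [11, (3.6)], written in terms of $d$.

(2.2) PROPOSITION. *Let $\hat y$ minimize $\Phi(\cdot,\varrho,v)$, and put $\hat p=v+(P(\hat y)-v)^{D^*}$ and $\hat\eta=\varrho(\hat p-v)$. Then*

$$d(\hat\eta)=Q(\hat y)+\langle\hat\eta,\hat p-p\rangle,$$

*and $\hat p-p$ is a supergradient of $d$ at $\hat\eta$.*

*Proof.* Compare $\hat y$ with $\hat y+s(y-\hat y)$, use convexity and monotonicity, and let $s\downarrow0$. This gives

$$Q(y)-Q(\hat y)+\langle\hat\eta,P(y)-P(\hat y)\rangle\ge0.$$

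The vector $P(\hat y)-\hat p$ belongs to $-D$ and is orthogonal to $\hat\eta$. This yields the formula for $d(\hat\eta)$, and also $d(\eta)\le Q(\hat y)+\langle\eta,\hat p-p\rangle$ for every $\eta\in D^*$. ∎

Fix positive coefficients $\varrho_1,\dots,\varrho_n$, and let $\varrho$ denote their sum.

The *nonshifted method* minimizes $\Phi(\cdot,\varrho,p)$. Denote its output, as in (2.2), by $\bar y,\bar p,\bar\eta$. Thus $\bar\eta=\varrho(\bar p-p)$.

The *shifted method* starts from $\eta_0=0$ and at step $k$ minimizes $\Phi(\cdot,\varrho_k,\,p-\eta_{k-1}/\varrho_k)$. Denote its output by $y_k,p_k,\eta_k$. Thus

$$\eta_k=\eta_{k-1}+\varrho_k(p_k-p).$$

We call $\|p_k-p\|$ and $\|\bar p-p\|$ the *violations*. We have $2K(\bar y)=\|\bar p-p\|^2$ and $2K(y_k)\le\|p_k-p\|^2$, with equality when $D=\{0\}$.

## 3. An inequality for proximal steps

In this section $f\colon H\to\mathbb R\cup\{+\infty\}$ is proper and convex, and

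$$(3.1)\qquad x_k=x_{k-1}-h_kw_k,\qquad w_k\in\partial f(x_k),\qquad h_k>0.$$

Fix $z$ with $f(z)<\infty$, and write

$$t_k=h_1+\dots+h_k,\quad t_0=0,\quad r_k=\|x_k-z\|,\quad \varphi_k=f(x_k)-f(z),\quad W_k=\|w_k\|.$$

The subgradient inequality gives

$$(3.2)\qquad \varphi_k\le\langle w_k,x_k-z\rangle,\qquad \varphi_{k-1}\ge\varphi_k+h_kW_k^2.$$

(3.3) LEMMA (Güler [6]). *The sequence $W_k$ is nonincreasing, and*

$$r_n^2+2t_n\varphi_n+\sum_{k=1}^n(t_k^2-t_{k-1}^2)W_k^2\le r_0^2.$$

*Proof.* Monotonicity of $\partial f$ gives $\langle w_{k-1},w_k\rangle\ge W_k^2$. By (3.2),

$$r_{k-1}^2-r_k^2\ge2h_k\varphi_k+h_k^2W_k^2,\qquad \varphi_k\ge\varphi_n+\sum_{j=k+1}^nh_jW_j^2.$$

Sum over $k$. ∎

The following inequality is the missing relation.

(3.4) THEOREM. *For every $z$ with $f(z)<\infty$,*

$$t_n\big(f(x_n)-f(z)\big)\le\|x_n-z\|\,\big(\|x_0-z\|-\|x_n-z\|\big).$$

*Proof.* By (3.2) and the Schwarz inequality, $h_k\varphi_k\le r_k(r_{k-1}-r_k)$. This settles $n=1$.

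Let $n\ge2$ and assume the assertion for $n-1$. Put

$$t=t_{n-1},\quad h=h_n,\quad r=r_n,\quad a=\frac{r_{n-1}-r}{h},\quad b=\frac{r_0-r_{n-1}}{t}.$$

We must show that $\varphi_n\le r(tb+ha)/(t+h)$.

The one-step bound gives $\varphi_n\le ra$, which suffices if $a\le b$. Suppose $b<a$. Since $W_n\ge|a|$, the induction hypothesis and (3.2) give

$$\varphi_n\le r_{n-1}b-ha^2=rb-ha(a-b).$$

On the other hand,

$$r\,\frac{tb+ha}{t+h}=rb+\frac{r}{t+h}\,h(a-b).$$

It remains to check that $r\ge-(t+h)a$. This follows from $r=r_0-tb-ha$, since $r_0\ge0$ and $b<a$. ∎

When $f(x_n)\ge f(z)$, the theorem can also be deduced from (3.3) and $W_nr_n\ge\varphi_n$. When $z$ minimizes $f$, it gives the bound $\varphi_n\le r_0^2/(4t_n)$ of [10]. The essential new case is $f(x_n)<f(z)$.

## 4. Comparison of the two methods

Describe the two outputs by

$$g=\varrho(p-\bar p)=-\bar\eta,\qquad x=\eta_n-\bar\eta,\qquad u=\varrho(p-p_n),\qquad \varphi=\varrho\big(d(\bar\eta)-d(\eta_n)\big).$$

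These determine the difference of the values of $Q$ as well. Indeed, by (2.2),

$$(4.1)\qquad \varrho\big(Q(y_n)-Q(\bar y)\big)=\|g\|^2-\varphi+\langle x-g,u\rangle.$$

(4.2) THEOREM. *For every convex problem and all positive coefficients,*

(i) $\langle g,x\rangle\le\varphi\le\langle u,x\rangle$;

(ii) $\|x\|^2+\|u\|^2+2\varphi\le\|g\|^2$;

(iii) $\|x\|^2+\varphi\le\|g\|\,\|x\|$.

*Proof.* Put

$$f(\xi)=\varrho\big(d(\bar\eta)-d(\bar\eta+\xi)\big),\quad x_k=\eta_k-\bar\eta,\quad w_k=\varrho(p-p_k),\quad h_k=\varrho_k/\varrho.$$

By (2.2), the relations (3.1) hold, and

$$(4.3)\qquad f(0)=0,\qquad g\in\partial f(0),\qquad x_0=g,\qquad t_n=1.$$

Moreover $(x,u,\varphi)=(x_n,w_n,f(x_n))$. Now (i) consists of two subgradient inequalities, while (ii) and (iii) are (3.3) and (3.4) with $z=0$. ∎

Call a triple $(x,u,\varphi)$ *admissible* for $g$ if it satisfies (i)–(iii). Condition (iii) is independent of the others. For $\|g\|=1$, the triple $x=-(1+\sqrt2)g$, $u=0$, $\varphi=-(1+\sqrt2)$ satisfies only (i) and (ii).

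(4.4) COROLLARY. *For every convex problem and all positive coefficients:*

(i) $\|\eta_n-\bar\eta\|^2\le\|\bar\eta\|\,\|\eta_n-\bar\eta\|+\langle\bar\eta,\eta_n-\bar\eta\rangle$;

(ii) $\sqrt{2/3}\,\|\bar\eta\|\le\|\eta_n\|\le3\|\bar\eta\|$;

(iii) $\|p_n-p\|\le\sqrt2\,\|\bar p-p\|$, *and hence* $K(y_n)\le2K(\bar y)$;

(iv) $d(\eta_n)\ge d(\bar\eta)-\tfrac12\varrho K(\bar y)$;

(v) $Q(y_n)\ge Q(\bar y)-\tfrac12\varrho K(\bar y)$.

*If $\dim H\ge3$, every point of the cardioid* (i) *corresponds to an admissible triple, and each bound in* (ii)–(v) *is attained by one.*

*Proof.* If $g=0$, then $x=u=0$ and $\varphi=0$. Otherwise normalize so that $\|g\|=1$, and put $r=\|x\|$. Theorem (4.2) gives

$$\langle g,x\rangle\le\varphi\le r(1-r)\le\tfrac14.$$

This proves (i) and (iv). It also gives $r\le2$ and

$$\|\eta_n\|^2=\|x-g\|^2\ge3r^2-2r+1\ge\tfrac23,$$

which proves (ii). Next, (4.2 i, ii) imply $\|x+g\|^2+\|u\|^2\le2$, which proves (iii). They also imply

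$$0\le\|x+2g-u\|^2\le5-4\langle g,u\rangle.$$

Together with (4.1) and $\varphi\le\langle u,x\rangle$, this proves (v).

A point $x=re$ of the cardioid, with $\|e\|=1$, is admissible with $\varphi=\langle g,x\rangle$ and $u=\langle g,e\rangle e$. The bounds (ii) are attained at $r=\frac13$, $\langle g,e\rangle=\frac23$, and at $x=-2g$. In a plane with $g=(1,0)$, the other bounds are attained as follows.

| Bound | $x$ | $u$ | $\varphi$ |
|---|---|---|---|
| (iii) | $(-1,0)$ | $(1,1)$ | $-1$ |
| (iv) | $(0,\frac12)$ | $(0,\frac12)$ | $\frac14$ |
| (v) | $(-\frac34,\frac{\sqrt3}4)$ | $(\frac54,\frac{\sqrt3}4)$ | $-\frac34$ |

∎

By Theorem (5.2) below, all these constants are therefore optimal. The bounds (ii) also hold in the setting of [12], where they replace $2-\sqrt2$ and $2+\sqrt2$.

(4.5) COROLLARY. *Let $F\colon H\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $0<h\le1/L$, and let $x_k=x_{k-1}-h\nabla F(x_{k-1})$. If $z$ minimizes $F+\|\cdot-x_0\|^2/(2nh)$, then*

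$$\sqrt{2/3}\,\|z-x_0\|\le\|x_n-x_0\|\le3\|z-x_0\|.$$

*If $\dim H\ge3$, neither constant can be improved uniformly in $F$, $h$ and $n$.*

*Proof.* Scale so that $nh=1$, and put $g=\nabla F(z)=x_0-z$. The case $g=0$ is trivial, so let $\|g\|=1$. Since $I-h\nabla F$ is nonexpansive, $\|x_k-z\|\le\|x_{k-1}-z\|+h$. This gives the upper bound.

By [8], $I-h\nabla F$ is the proximal mapping of $hf$ for some proper convex $f$. Hence $x_k$ satisfies (3.1), and $g\in\partial f(z')$ for $z'=z-hg$. Put $s=1+h\in(1,2]$ and $r=\|x_n-z'\|$. Theorem (3.4) gives $\langle g,x_n-z'\rangle\le r(s-r)$. Therefore

$$\|x_n-x_0\|^2\ge r^2-2sr(s-r)+s^2\ge\frac{(1+h)^2(2-h^2)}{3+2h}\ge\frac23.$$

For optimality, let $F$ be the Moreau envelope, with parameter $h$, of a functional $f$ from (5.2). The gradient steps for $F$ are the proximal steps for $f$, and $z\to0$ as $h\to0$. ∎

Letting the steps in (4.4 ii) tend to zero also replaces the classical constant $1+1/\sqrt2$ for gradient flows by $\sqrt{3/2}$, which is optimal by the construction below.

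## 5. Completeness of the comparison

We first note that polyhedral examples of (4.3) come from linear programs.

(5.1) REMARK. Let $f=\max_j(\langle a_j,\cdot\rangle-c_j)$, where one of the $a_j$ is zero, $f(0)=0$ and $g\in\partial f(0)$. Take $D=\{0\}$, $p=0$, and

$$P(y)=-\varrho^{-1}\sum_jy_ja_j,\qquad Q(y)=\varrho^{-1}\sum_j(c_j-\langle a_j,g\rangle)y_j,$$

with $Q=+\infty$ outside the unit simplex. This linear program is feasible, and $d(\eta)=-f(\eta+g)/\varrho$. Proximal steps are unique, so $\bar\eta=-g$ and the shifted method reproduces (3.1) with $x_0=g$.

(5.2) THEOREM. *Let $\dim H\ge3$ and $\|g\|=1$. Let $(x,u,\varphi)$ be admissible for $g$, and let $\varepsilon>0$. There are a polyhedral convex $f$ as in* (5.1) *and a $\delta>0$ with the following property.*

*Whenever $x_0=g$, $\sum h_k=1$ and $\max h_k\le\delta$, the triple $(x_n,w_n,f(x_n))$ given by* (3.1) *is within $\varepsilon$ of $(x,u,\varphi)$.*

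Thus the admissible triples are exactly the limits of actual outputs, even if we allow only linear programs and equal coefficients.

The construction uses two familiar ideas. A trajectory can be turned about a point with almost no loss of distance, as in [1], [6]. A prescribed curve can be made a gradient trajectory by using steep level sets, as in [4].

*Proof.* We may work in a three-dimensional subspace containing $g,x,u$.

*Step 1: reduction to strict inequalities.* If $x=0$, then $\varphi=0$. The triple is then a limit of the admissible triples $(re,(1-r)u,0)$, where $e$ is a unit vector orthogonal to $g$ and $u$.

So write $x=re$ and $\varphi=rc$, with $r>0$ and $\|e\|=1$. Admissibility reads

$$\langle g,e\rangle\le c\le\langle u,e\rangle,\qquad r^2+2rc+\|u\|^2\le1,\qquad r+c\le1.$$

To make the last two inequalities strict, decrease $r$ slightly if $r+c>0$, increase it if $r+c<0$, and shrink $u$ if $r+c=0$. Then raise $c$ and $\langle u,e\rangle$ slightly. We may thus assume that all the inequalities are strict, and that neither $g$ nor $u$ is parallel to $e$.

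*Step 2: the middle side.* Put

$$\gamma=\langle g,e\rangle,\qquad a=r+c,\qquad b=\sqrt{1-a^2},\qquad \beta=\sqrt{1-\gamma^2}.$$

Then $-1<\gamma<c<a<1$. Choose a unit vector $\omega\perp e$ with $\langle\omega,g\rangle=\min(b,\beta)$, and set

$$\bar w=ce+b\omega,\qquad q=x+\bar w=ae+b\omega.$$

We have

$$\|q\|=1,\qquad q\ne\pm g,\qquad \langle\bar w,x\rangle=\varphi,\qquad \|\bar w\|^2=1-r^2-2rc>\|u\|^2.$$

Let $\Gamma\colon[0,L]\to H$, with $L<\pi$, be the unit-speed great arc from $g$ to $q$. We claim that

$$(5.3)\qquad \langle\bar w-g,q\rangle>0,\qquad \langle\dot\Gamma(s),e\rangle>0\quad(0\le s\le L).$$

The first expression equals $(c-\gamma)a+b(b-\min(b,\beta))$. Put $\mu=\langle q,g\rangle$, so that $|\mu|<1$.

Suppose $b\le\beta$. Then $a\ge|\gamma|$ and $a>0$, which gives the first inequality. The tangents at the ends of $\Gamma$ are positive multiples of $q-\mu g$ and $\mu q-g$. Their products with $e$ are

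$$a-\mu\gamma>0,\qquad \mu a-\gamma=b^2(a-\gamma)>0.$$

Every other tangent is a positive combination of these two.

Suppose $b>\beta$. Then $g,q,e$ lie in this order on a great semicircle, which gives the second inequality. The first is clear if $a\ge0$. If $a<0$, its left side exceeds $(a-\gamma)a+b(b-\beta)=1-\mu>0$. This proves (5.3).

*Step 3: a chain of velocities.* Join $\bar w$ to $u$ by the smooth path

$$u(s)=A(s)e+\sqrt{B(s)^2-A(s)^2}\;\omega(s),\qquad 0\le s\le1.$$

Here $A$ is affine from $c$ to $\langle u,e\rangle$, $B$ is affine from $\|\bar w\|$ to $\|u\|$, and $\omega(s)$ is a smooth path of unit vectors orthogonal to $e$. Note that $|A|<B$ throughout.

Since $\langle\dot u,u\rangle=B\dot B<0$, a fine subdivision gives $u_0=\bar w,\ u_1,\dots,u_l=u$ such that

$$(5.4)\qquad \langle u_{i-1}-u_i,u_i\rangle>0,\qquad \langle u_i,x\rangle>\varphi\qquad(1\le i\le l).$$

In particular, the norms $\|u_i\|$ decrease.

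*Step 4: the polygon.* For large $m$ put $\theta=L/m$ and

$$\xi_i=(\cos\theta)^{2i}\,\Gamma(i\theta),\qquad 0\le i\le m.$$

Then $\xi_0=g$, and $\xi_m\to q$ as $m\to\infty$. There is a fixed ball $U$ about $x$ such that, for large $m$ and $1\le i\le m$,

$$(5.5)\qquad \langle\xi_{i-1}-\xi_i,\ \xi-\xi_i\rangle<0\quad\text{for }\xi\in\{0,\xi_{i+1},\dots,\xi_m\}\cup U.$$

For $\xi=0$ this follows from $\cos^2\theta<\cos\theta$. For the other points, note that the unit direction of $\xi_i-\xi_{i-1}$ is $\dot\Gamma(i\theta)+O(\theta)$. The case $\xi\in U$ then follows from (5.3). For $j>i$ we have

$$\langle\dot\Gamma(i\theta),\xi_j-\xi_i\rangle=\|\xi_j\|\sin((j-i)\theta).$$

Since $L<\pi$, this is at least a fixed positive multiple of $\|\xi_j-\xi_i\|$, which proves (5.5).

Write each side as $\xi_j=\xi_{j-1}-\tau_j\zeta_j$. For $j\le m$, the durations $\tau_j>0$ will be chosen in Step 5, and they determine $\zeta_j$. Continue the polygon with

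$$\zeta_{m+1+i}=u_i,\qquad \tau_{m+1+i}=\sigma^i\qquad(0\le i\le l),$$

where $\sigma>0$ is small. Put $N=m+1+l$. Define values and affine functionals by

$$\psi_m=\langle\bar w,\xi_m\rangle,\qquad \psi_{j-1}=\psi_j+\tau_j\|\zeta_j\|^2,\qquad \ell_j(\xi)=\psi_j+\langle\zeta_j,\xi-\xi_j\rangle.$$

As $m\to\infty$ and $\sigma\to0$, we have $(\xi_j,\psi_j)\to(x,\varphi)$ for all $j>m$.

*Step 5: convexity.* We arrange that

$$(5.6)\qquad \ell_j(\xi_k)\le\psi_k,\qquad \ell_j(0)\le0,\qquad \langle g,\xi_k\rangle<\psi_k$$

for all $j,k$, with the first inequality strict when $k>j$.

For $k>j>m$,

$$\psi_k-\ell_j(\xi_k)=\sum_{i=j+1}^k\tau_i\langle\zeta_j-\zeta_i,\zeta_i\rangle.$$

The first term is positive by (5.4), and it dominates the others for small $\sigma$. Also $\ell_{m+1}(0)=0$, while $\ell_j(0)<0$ for $j>m+1$ by (5.4), once $m$ is large and $\sigma$ small. The third inequality in (5.6) holds for $k\ge m$ with a fixed positive margin, by (5.3) and $\langle g,x\rangle<\varphi$.

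Now choose $\tau_m,\tau_{m-1},\dots,\tau_1$ successively, each sufficiently small. As $\tau_j\to0$, (5.5) makes $\ell_j$ tend to $-\infty$ at $0$ and at all later vertices. At the same time $\psi_{j-1}$ and $\|\zeta_j\|$ tend to $+\infty$. We can therefore secure the remaining inequalities with $k\ge j$, the inequalities $\ell_j(0)\le0$, and $\psi_k>1$ for $k<m$. We can also make all the norms $\|\zeta_j\|$ nonincreasing. Then, for $k<j$,

$$\psi_k-\ell_j(\xi_k)=\sum_{i=k+1}^j\tau_i\langle\zeta_i-\zeta_j,\zeta_i\rangle\ge0.$$

This proves (5.6).

*Step 6: conclusion.* The total duration $T=\sum\tau_j>1$ can be made so close to $1$ that $\langle g,\xi_k\rangle<T\psi_k$ for all $k$. For large $M$ set

$$f=\max\{\langle g,\cdot\rangle,\ T\ell_1,\dots,T\ell_N,\ -M\}.$$

Then $f(0)=0$ and $g\in\partial f(0)$. At both ends of side $j$ we have $f=T\ell_j$, so by convexity this holds on the whole side. Hence the polygon, traversed with velocities $-T\zeta_j$, solves $\dot\xi\in-\partial f(\xi)$ on $[0,1]$. The strict inequalities show that $f=T\ell_N$ near $\xi_N$.

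Kobayashi's estimate [7] bounds the distance between the iterate (3.1) and the gradient trajectory at time $t_n$ by $\|w\|(\sum h_k^2)^{1/2}$, for any $w\in\partial f(x_0)$. So, as $\max h_k\to0$,

$$x_n\to\xi_N,\qquad f(x_n)\to T\psi_N,$$

and eventually $w_n=Tu$. The triple $(\xi_N,Tu,T\psi_N)$ is as close to $(x,u,\varphi)$ as we wish. ∎

In infinite dimensions these configurations need not be transient.

(5.7) THEOREM. *Fix $\varrho_0>0$. There is a feasible convex problem with $H=\ell^2$ having the following property. For the shifted method with $\varrho_k=\varrho_0$, compared after $n$ steps with the nonshifted method with coefficient $n\varrho_0$, every admissible configuration is a cluster point as $n\to\infty$.*

*Here a configuration means the Gram matrix of $(g,x,u)$ together with $\varphi$, all divided by $\|g\|^2$.*

*Proof.* Fix a unit $g\in\mathbb R^3$, and take a sequence of admissible triples clustering at every admissible triple. Let $f_j$ and $\delta_j$ be given by (5.2) for the $j$th triple, with $\varepsilon=1/j$. Put

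$$\tilde f_j(\eta)=f_j(\eta+g)-f_j(g).$$

This functional has a Lipschitz constant $L_j$ and a minimizer $\eta_j^*$.

Starting with $T_0=\varrho_0$, choose $R_j$ and then a multiple $T_j>T_{j-1}$ of $\varrho_0$ so that

$$R_j^2\ge j\Big(1+\sum_{i<j}R_i^2\|\eta_i^*\|^2\Big),\qquad \frac{\varrho_0}{T_j}\le\delta_j,\qquad \frac{T_{j-1}L_jR_j+R_j^2|\min\tilde f_j|}{T_j}\le2^{-j}.$$

On the Hilbert sum of copies of $\mathbb R^3$, the functional

$$F(\eta)=\sum_j\frac{R_j^2}{T_j}\,\tilde f_j(\eta^j/R_j)$$

is convex, Lipschitz and bounded below. Take $Q=F^*$, $P=-I$, $D=\{0\}$ and $p=0$. This problem is feasible, and $d=-F$.

Both methods act separately on each block. When $n\varrho_0=T_j$, block $j$ gives its prescribed configuration at scale $R_j$, with relative error $O(1/j)$. The nonshifted multiplier in block $i$ has norm at most $R_i\|\eta_i^*\|$ if $i<j$, and at most $2^{-i}$ if $i>j$.

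By (4.2), every block satisfies $\|x\|\le2\|g\|$, $\|u\|\le\sqrt2\|g\|$ and $|\varphi|\le2\|g\|^2$. The other blocks therefore contribute $O(R_j^2/j)$ to the Gram matrix and to $\varphi$. ∎

## 6. Dependence on the penalty coefficients

Two equal steps already suffice for shifting to lose. Take

$$g=(1,0),\quad w_1=(\tfrac32,-8^{-1/2}),\quad w_2=(1,8^{-1/2}),\quad f=\max\{\langle g,\cdot\rangle,\langle w_1,\cdot\rangle,\langle w_2,\cdot\rangle,-1\}.$$

Then (3.1) and (4.3) hold with $h_1=h_2=\frac12$, and $\|w_2\|^2=\frac98$.

For given coefficients, let $C$ be the least constant such that $\|p_n-p\|\le C\|\bar p-p\|$ for all convex problems. With $h_k=\varrho_k/\varrho$ and $t_k$ as in Section 3, put

$$S=\sum_{k=1}^n\frac{h_k}{t_k+t_{k-1}}.$$

(6.1) THEOREM. *Uniformly over all choices of coefficients,*

$$C^2=2-\frac{\pi^2/4+o(1)}{S}\qquad\text{as }S\to\infty.$$

*In particular, for $n$ equal coefficients,*

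$$C^2=2-\frac{\pi^2/2+o(1)}{\ln n}.$$

*Proof.* Use the normalization (4.3), with $\|g\|=1$ and $z=0$. Put $m_k=t_k^2-t_{k-1}^2$, so that $\sum m_k=1$ and $\sum h_k^2/m_k=S$.

*Upper bound.* Fix $\kappa>0$. Suppose that, along a sequence of examples with $S\to\infty$, the number $W=W_n$ satisfies $W^2\ge2-\Delta$, where $\Delta=\kappa^2/S$. We show that $\kappa\ge\pi/2$.

Lemma (3.3) and $\varphi_n\ge\langle g,x_n\rangle$ give $W\le\sqrt2$ and

$$(6.2)\qquad \|x_n+g\|^2+\sum_km_k(W_k-W)^2\le\Delta.$$

Let $l$ be the last index with $t_l\le\sqrt\Delta$. Since $\sum_{k>l}h_k^2/m_k\le\Delta^{-1/2}$, the Schwarz inequality and (6.2) give

$$\|x_l-x_n\|\le W+\Delta^{1/4},\qquad\text{hence}\qquad \|x_l+g\|\le\sqrt2+o(1).$$

Apply (3.3) to the steps following any $j\le l$. This gives

$$r_j^2\ge r_n^2+2(1-t_j)\varphi_n+(1-t_j)^2W^2\ge1-o(1).$$

Consequently $\langle x_l,g\rangle\le o(1)$.

By (6.2), each of the first $l$ steps has length at most $(\sqrt2+1)\sqrt\Delta$. The polygon $x_0,\dots,x_l$ therefore stays outside a ball of radius $1-o(1)$ about $0$, while turning through an angle at least $\pi/2-o(1)$. So its length is at least $\pi/2-o(1)$. But (6.2) also gives

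$$\sum_{k\le l}h_kW_k\le Wt_l+\sqrt{S\Delta}=\kappa+o(1).$$

Hence $\kappa\ge\pi/2$.

*Lower bound.* Fix $\kappa>\pi/2$, and work in the plane with $g=(1,0)$. For $0\le\lambda\le\kappa/S$ put

$$W_k=\max\Big\{W,\ \frac{\lambda}{t_k+t_{k-1}}\Big\},$$

where $W$ is determined by $\sum m_kW_k^2=2$. For large $S$, this $W$ is unique and continuous in $\lambda$. It satisfies

$$2-\kappa^2/S\le W^2\le2,\qquad W_n=W>1.$$

Set $x_n=-g$ and $\varphi_n=-1$, and proceed backwards. Let $w_k$ be the vector of norm $W_k$ with $\langle w_k,x_k\rangle=\varphi_k$ whose tangential component at $x_k$ points clockwise. Then put

$$x_{k-1}=x_k+h_kw_k,\qquad \varphi_{k-1}=\langle w_k,x_{k-1}\rangle=\varphi_k+h_kW_k^2.$$

This is possible at every step. Indeed, the $W_k$ are nonincreasing in $k$, and inductively

$$W_k^2r_{k-1}^2-\varphi_{k-1}^2=W_k^2r_k^2-\varphi_k^2>0.$$

Equality holds in (3.2), so the computation in (3.3) gives $r_0=1$.

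Each backward step turns clockwise about $0$ through an angle $\theta_k\in(0,\pi)$. The total angle $\Theta=\sum\theta_k$ is continuous in $\lambda$, and it equals $\pi/2$ at $\lambda=0$.

Take $\lambda=\kappa/S$, and let $l$ be the last index with $W_l>W$ (or $l=0$ if there is none). Then $t_l\le\lambda/W\to0$. For $k>l$ all the velocities equal $(1,\sqrt{W^2-1})$, so $x_l\to(0,1)$ and $\varphi_l\to1$. For $k\le l$,

$$r_{k-1}^2-r_k^2=h_k(\varphi_{k-1}+\varphi_k)>0.$$

Thus $r_l\le r_k\le1$, and $h_kW_k\le(r_{k-1}-r_k)+\theta_k$. Summing, we obtain

$$\sum_{k\le l}\theta_k\ge\lambda\Big(S-\sum_{k>l}\frac{h_k}{t_k+t_{k-1}}\Big)-o(1).$$

We have $h_k/(t_k+t_{k-1})\le\frac12\ln(t_k/t_{k-1})$ and $2t_{l+1}\ge\lambda/W$. The sum in parentheses is therefore at most $1+\frac12\ln(2W/\lambda)=O(\ln S)$. It follows that

$$\Theta\ge\pi/2+\kappa-o(1)>\pi.$$

Choose $\lambda$ with $\Theta=\pi$. Then $x_0=g$, and the points $x_k$ lie in the closed upper half-plane in order of increasing polar angle.

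Put $w_{n+1}=g$. For $1\le k\le n$, the difference $w_k-w_{k+1}$ is a nonnegative multiple of the clockwise normal to $x_k$. Its product with $x_j$ is therefore nonnegative for $j\le k$ and nonpositive for $j\ge k$. By telescoping, $\langle w_j,x_k\rangle\le\langle w_k,x_k\rangle$ for all $j$. Hence

$$f=\max\{\langle w_1,\cdot\rangle,\dots,\langle w_{n+1},\cdot\rangle,\ -2\}$$

satisfies (3.1) and (4.3). Remark (5.1) now gives $C^2\ge W^2\ge2-\kappa^2/S$.

Finally, for equal coefficients, $S=\sum_{k\le n}(2k-1)^{-1}\sim\frac12\ln n$. ∎

## 7. Conclusions

For convex problems, the outputs of the shifted and nonshifted methods with the same total coefficient obey the inequalities (4.2). When $\dim H\ge3$, no further closed condition holds for all problems and all coefficients. The shifted multiplier lies in a cardioid whose cusp is the nonshifted multiplier. The shifted violation can exceed the nonshifted one by any factor below $\sqrt2$, and in $\ell^2$ this can happen infinitely often for a single problem with a constant coefficient.

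For a fixed finite sequence of coefficients, the set of possible outputs may be smaller. Theorem (6.1) gives the asymptotic size of this effect for the violation, but we have not determined that set exactly. Nonconvex problems have not been considered.
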